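# LEARNING THE SHORTEST PATH UNDER DEPENDENT EDGE WEIGHTS: THE OPTIMAL REGRET ORDER IN THE NETWORK SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online learning of the shortest path in an undirected network with $n$ nodes, $m$ edges, and hop distance $D$ from source to destination. Edge weights lie in a fixed positive interval and are i.i.d. across packets, but may be arbitrarily dependent across edges. A packet may follow any walk chosen before its own weights are drawn. When the shortest path is best by a sufficiently small margin $\Delta$, we show that the optimal worst-case coefficient of $\log T$ in the regret is $\Theta((m+nD)/\Delta)$. The best previous upper bound has order at least $mD/\Delta$. We also prove a lower bound for each individual network. Near reference weights that tie several shortest paths and stay away from the ends of the interval, the worst-case coefficient as $\Delta\to0$ is $\Gamma/\Delta$, within a factor $O(\log D)$ on either side. Here $\Gamma$ counts the competing edges and adds the largest sum of squared lengths of node-disjoint paths formed by them. The upper bounds are attained by a distributed algorithm, whose local computation is not claimed to be polynomial.

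***Index Terms*—Shortest path problem, combinatorial semi-bandit, dependent edge weights, regret lower bound, disjoint paths.**

## I. INTRODUCTION

A source sends packets to a destination through a network whose edge weights are random with an unknown distribution. Each node initially knows only its neighbors, and it sees a weight only by forwarding a packet over that edge. For this problem, Tehrani and Zhao [1] proposed Distributed Bellman-Ford with Learning (DBFL). It explores the least traversed edge and has worst-case regret $O(m^4n\Delta^{-2}\log T)$ over $T$ packets. We determine how far this dependence on the network can be reduced.

### I-A. The Cost of Dependence Among Edges

The model of [1] does not require different edges to be independent. The cost of a path with $D$ edges can therefore have variance of order $D^2$ rather than $D$. Accordingly, the best known bound [2] multiplies the number of *edges* by the path length.

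We show that only the number of *nodes* needs to be multiplied by the path length. The estimates of two edges are correlated only through packets that traverse both. If each node forwards exploration packets without regard to where they came from, such coincidences are controlled by the traffic through the nodes. It then suffices to balance exploration over both edges and nodes.

Under the model of Sec. II, we obtain two results.

1. **The worst case over networks.** Regret $O((m+nD)\Delta^{-1}\log T)$, plus a polynomial term independent of $T$, is achievable (Theorem 1). For small $\Delta$ the order is optimal in $m,n,D,\Delta$ jointly, even for centralized policies (Corollary 1). In terms of $n$ alone, the coefficient is $\Theta(n^2/\Delta)$, whereas [2] gives $O(n^3/\Delta)$.

2. **Each individual network.** As $\Delta\to0$ near a tie among shortest paths, a path-packing number $\Gamma$ determines the worst-case coefficient up to logarithmic factors (Theorems 1 and 2). The lower bound shows that disjoint paths remain hard to learn however the rest of the network connects them.

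### I-B. Related Work

Centralized learning with per-edge observations was studied in [3]. Kveton et al. [2] proved regret $O(mK\Delta^{-1}\log T)$ under arbitrary dependence, where $K\ge D$ is the largest number of edges on an admissible path. Their matching lower bound uses disjoint paths with equal weights along each path. That network has $m=\Theta(n)$, so it cannot distinguish $mD$ from $nD$. Our upper bound improves theirs by a factor of order at least $\min\{D,m/n\}$. Corollary 1 reuses their example and the classic bound of Lai and Robbins [4]. The new lower bound is Theorem 2.

For independent edges, the factor $K$ was reduced to $\sqrt K$ in [5], [6] and to $\log^2K$ in [7]. Covariance-dependent bounds appear in [7]–[9], but their worst case over covariances is still of order at least $mK/\Delta$. The theory of Graves and Lai [10] expresses optimal coefficients as values of optimization problems, without evaluating them in terms of the graph.

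Several tools are borrowed. Measuring estimation error by pairwise sample counts follows [7]. Sampling a path one hop at a time is standard in adversarial routing [11], and [12] exploits its Markov property together with node marginals. Lemma 1 is a fixed-point variant of the Kiefer-Wolfowitz design argument [13]. Guessing the best action and then verifying the guess follows [14].

## II. PROBLEM STATEMENT

Let $G=(V,E)$ be a connected simple undirected graph with $n$ nodes and $m$ edges. The source $S$ and destination $F$ are $D\ge1$ hops apart. As in [1], weights are bounded and bounded away from zero, and we scale them to lie in $[\delta,1]$ with $0<\delta<1$. The vectors $W(t)\in[\delta,1]^E$ are i.i.d. over packets $t$, with mean $\mu$ and arbitrary dependence among coordinates.

Packet $t$ follows a walk $q_t$ from $S$ to $F$. Walks are allowed, as they are for the exploration packets of DBFL. A node forwarding the packet over $e$ observes $W_e(t)$. The route may depend on earlier observations and on randomization, but not on $W(t)$. Neighbors may exchange control messages between packets.

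Write $\mu(q)$ for the mean cost of a walk, and reserve the word *path* for simple paths. An *instance* is a weight distribution with a unique shortest path $p^*$. The *excess* of a route $q$ is $\mu(q)-\mu(p^*)$, and the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\big(\mu(q_t)-\mu(p^*)\big).$$

An instance has *margin* $\Delta\in(0,\delta]$ if every other $S$–$F$ path has excess at least $\Delta$. The same then holds for every other route. A policy is *consistent* if $R(T)=o(T^\alpha)$ for all $\alpha>0$ and all instances on $G$.

Every shortest $S$–$F$ path has at most $L=\lfloor D/\delta\rfloor$ edges. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\mathrm{poly}(\cdot)$, depend only on $\delta$.

**The packing number.** Fix reference weights $\omega\in(\delta,1)^E$ with at least two shortest $S$–$F$ paths, called *candidates*, and fix one candidate $p^*$. For constant $\omega$, the candidates are the minimum-hop paths.

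Let $H$ and $X$ be the sets of edges and nodes, respectively, that lie on a candidate but not on $p^*$. Direct $H$ away from $S$, which makes it acyclic. Define

$$\Gamma=|H|+\max\sum_i|P_i|^2. \tag{1}$$

The maximum is over partitions of $X$ into directed paths $P_i$ of $H$. Here $|P_i|$ counts nodes, and single nodes are allowed.

For example, take $\omega$ constant. A cycle of length $2D$ has $\Gamma=\Theta(D^2)$, while a chain of $D/2$ four-cycles has $\Gamma=\Theta(D)$. A layered network of width $k\ge2$ with consecutive layers fully connected and $D\ge3$ has $\Gamma=\Theta(k^2D+kD^2)$, while $mD=\Theta(k^2D^2)$.

Let $s_\omega(v)$ be the $\omega$-distance from $S$ to $v$. The *slack* of a step $u\to v$ is $s_\omega(u)+\omega_{uv}-s_\omega(v)\ge0$. The $\omega$-excess of a route is the sum of its slacks. Let $\varepsilon$ be the smallest positive slack.

Let $\mathcal C(\Delta)$ be the class of instances with shortest path $p^*$ and margin $\Delta$ in which every noncandidate $S$–$F$ path has excess at least $\varepsilon/2$. The last condition holds whenever $\mu$ is close to $\omega$.

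## III. EXPLORATION UNDER KNOWN MEAN WEIGHTS

In this section $\mu$ is known, and we ask how cheaply observations can certify that $p^*$ is shortest. Let $s(v)$ and $h(v)$ be the $\mu$-distances from $v$ to $S$ and to $F$.

A *detour* is a path $\gamma$ of at most $L$ edges that joins two nodes of $p^*$ and has no edge or interior node on $p^*$. We direct it from the end nearer to $S$. If $p^*[\gamma]$ is the segment it bypasses, its *gap* is

$$g(\gamma)=\mu(\gamma)-\mu(p^*[\gamma])\ge\Delta.$$

A *probe* is a directed path $\beta$ from a node $u$ to a node $v$, possibly with no edges. Its packet takes a shortest path to $u$, follows $\beta$, and takes a shortest path to $F$. Only the weights on $\beta$ are recorded. Its *price* is the excess of this route:

$$\mathrm{pr}(\beta)=s(u)+\mu(\beta)+h(v)-\mu(p^*).$$

In particular, the price of a detour is its gap.

A *schedule* $\eta$ assigns nonnegative masses to probes, and has price $\sum_\beta\eta(\beta)\mathrm{pr}(\beta)$. Let $x_v$, $x_e$ and $x_{ef}$ be the masses of the probes containing node $v$, edge $e$, and both $e$ and $f$, so that $x_{ee}=x_e$. Define

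$$\Psi_\eta(\gamma)=\sum_{e,f\in\gamma}\frac{x_{ef}}{x_ex_f}, \tag{2}$$

with $\Psi_\eta(\gamma)=\infty$ if some edge of $\gamma$ has zero mass. This quantity will control the error in estimating $\mu(\gamma)$ under any dependence.

A schedule is *feasible* if $\Psi_\eta(\gamma)\le g(\gamma)^2$ for every detour. Let $\Lambda(\mu)$ be the infimum of the prices of feasible schedules.

**Lemma 1 (Balancing):** Let $\mathcal P$ be a finite nonempty set and $w$ a positive function on it. For each positive $Q\in\mathbb R^{\mathcal P}$, let $U_Q:\mathcal P\to[0,\infty)$ be given. Suppose $U_Q$ is continuous in $Q$, $U_{aQ}=U_Q/a$ for $a>0$, and $\sum_\beta Q(\beta)U_Q(\beta)\le B$, where $B>0$. Then for every $\tau>0$ there is a positive $Q$ with

$$\sum_\beta Q(\beta)w(\beta)=\frac{2B}{\tau},\qquad U_Q(\beta)\le\tau w(\beta)\quad\text{for all }\beta.$$

*Proof:* Let $Y$ be the set of probability vectors with all entries at least $1/(2|\mathcal P|)$. For $y\in Y$, put $Q=y/w$ and $f(y)=U_Q/w$, coordinatewise. By Kakutani's fixed-point theorem, some $y\in Y$ maximizes $y'\mapsto\langle y',f(y)\rangle$ over $Y$.

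Take $y'$ to be the average of the uniform vector and the point mass at $\beta$. This gives $f_\beta(y)/2\le\langle y,f(y)\rangle\le B$. Now multiply $Q$ by $2B/\tau$. ■

Let $Q$ be a schedule whose probes are directed paths in an acyclic digraph. Its *mixed version* $Q^\circ$ starts the same mass at each node and forwards it without memory. At node $v$, a probe takes the outgoing edge $e$ with probability $x_e/x_v$ and stops with the remaining probability. Let $\phi(u,v)$ be the probability that a probe at $u$ visits $v$, with $\phi(u,u)=1$.

**Lemma 2 (Mixing):** The schedule $Q^\circ$ has the same $x_v$, $x_e$ and price as $Q$. For distinct edges, its pair mass $x^\circ_{ef}$ is zero unless one edge precedes the other on a directed path. If $e$ precedes $f$, then

$$\frac{x^\circ_{ef}}{x_ex_f}=\frac{\phi(\mathrm{head}\,e,\mathrm{tail}\,f)}{x_{\mathrm{tail}\,f}}\le\frac1{x_{\mathrm{tail}\,f}}. \tag{3}$$

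*Proof:* Induction in topological order shows that node masses and edge masses are preserved, and hence so are stopping masses. The price is linear in the starting, edge and stopping masses. The Markov property gives $x^\circ_{ef}=x_e\,\phi(\mathrm{head}\,e,\mathrm{tail}\,f)\,x_f/x_{\mathrm{tail}\,f}$. ■

**Lemma 3:** Every instance with margin $\Delta$ satisfies $\Lambda(\mu)\le18(m+2nL)/\Delta$.

*Proof:* Direct each edge toward the end with smaller $h$, breaking ties by a fixed order on the nodes. This orientation is acyclic. Let $\mathcal P$ consist of its directed paths with at least one edge. For any edge set $A$, put

$$U_Q(A)=\sum_{e\in A}\Big(\frac1{x_e}+\frac{2L}{x_{\mathrm{tail}\,e}}\Big).$$

Then

$$\sum_\beta Q(\beta)U_Q(\beta)=m+2L\sum_e\frac{x_e}{x_{\mathrm{tail}\,e}}\le m+2nL.$$

Apply Lemma 1 with $w=\Delta+\mathrm{pr}$ and $\tau=\Delta/9$. The resulting $Q^\circ$ has price at most $18(m+2nL)/\Delta$. By (3), $\Psi_{Q^\circ}(\gamma)\le U_Q(\gamma)$ for every detour $\gamma$.

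Fix a detour with gap $g$. We have

$$g=\sum_{(u\to v)\in\gamma}\big(\mu_{uv}+h(v)-h(u)\big),$$

and every term is nonnegative. A step against the orientation contributes at least $\mu_{uv}\ge\delta$. If there are $k$ such steps, then $k\Delta\le g$, and each has $\mu_{uv}\le g$.

Removing these steps leaves at most $k+1$ members of $\mathcal P$, each of price at most $g$. Each removed step, reversed, is a member of $\mathcal P$ with price

$$s(v)+\mu_{uv}+h(u)-\mu(p^*)\le\big(s(v)+h(v)-\mu(p^*)\big)+\mu_{uv}\le2g.$$

Every piece thus has $w\le3g$. Since $U_Q$ is additive over edges,

$$U_Q(\gamma)\le(2k+1)\frac{\Delta}{9}\,3g\le g^2.$$

Hence $Q^\circ$ is feasible. ■

**Lemma 4:** Every instance in $\mathcal C(\Delta)$ satisfies

$$\Lambda(\mu)\le C\Big(\frac{\Gamma\log(2D)}{\Delta}+\frac{mnD^2}{\varepsilon^2}\Big).$$

*Proof:* Call a detour *tight* if substituting it into $p^*$ gives a candidate. The tight detours are exactly the directed paths of $H$ from $p^*$ to $p^*$ with interior in $X$. They cover $H$ and $X$. All other detours have gap at least $\varepsilon/2$.

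Let $\mathcal P$ be the set of tight detours. When mixing, split each node of $p^*$ into a starting copy and a stopping copy, so that $Q^\circ$ is again supported on $\mathcal P$. Put $U_Q=\Psi_{Q^\circ}$, and let $Q_{uv}$ be the $Q$-mass of detours containing both $u$ and $v$. By (3),

$$\sum_\gamma Q(\gamma)U_Q(\gamma)=|H|+2\sum_{u,v\in X}\frac{Q_{uv}\,\phi(u,v)}{x_v}. \tag{4}$$

Define the layers $X_i=\{v\in X:i\delta\le s_\omega(v)<(i+1)\delta\}$ for $0\le i\le L$. A directed path visits layers in strictly increasing order. For $i\le j$, let $\kappa_{ij}$ be the maximum number of node-disjoint directed paths within $X$ from $X_i$ to $X_j$. In particular, $\kappa_{ii}=|X_i|$.

By Menger's theorem, a set $Z\subseteq X$ of $\kappa_{ij}$ nodes meets all such paths. Hence $\phi(u,v)\le\sum_{z\in Z}\phi(z,v)$ for $u\in X_i$ and $v\in X_j$. Also $\sum_{u\in X_i}Q_{uv}\le x_v$. Therefore

$$\sum_{u\in X_i,\,v\in X_j}\frac{Q_{uv}\,\phi(u,v)}{x_v}\le\sum_{z\in Z}\sum_{v\in X_j}\phi(z,v)\le\kappa_{ij}.$$

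Fix $d=j-i$. A path from $X_i$ to $X_{i+d}$ has at least $\max\{1,1+(d-1)\delta\}\ge\delta(d+1)/2$ nodes. As $i$ ranges over one residue class modulo $d+1$, the corresponding path families occupy disjoint layers. By (1), they contain at most $4\Gamma/(\delta(d+1))^2$ paths in total. Summing over the residue classes and over $d$ gives

$$\sum_{i\le j}\kappa_{ij}\le\frac{4\Gamma}{\delta^2}\sum_{d=0}^L\frac1{d+1}.$$

Thus (4) is at most $B=C\Gamma\log(2D)$. Lemma 1 with $w=g$ and $\tau=\Delta$ yields a schedule $Q^\circ$ of price $2B/\Delta$ with $\Psi\le\Delta g\le g^2$ on tight detours.

Finally, add mass $4L^2/\varepsilon^2$ to one single-edge probe for every edge. This leaves $x_{ef}$ unchanged for $e\ne f$, so no term of (2) increases. Every term is now at most $\varepsilon^2/(4L^2)$, which gives feasibility on the remaining detours. The added price is at most $12mnL^2/\varepsilon^2$. ■

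The part of this schedule whose price grows as $1/\Delta$ uses only simple routes. The saving therefore does not come from allowing walks.

## IV. LEARNING WITH MIXED PROBES

### IV-A. The LMP Algorithm

The algorithm, called Learning with Mixed Probes (LMP), needs no knowledge of $\Delta$, $T$ or $\omega$. The source first builds a spanning tree by flooding and collects the topology, using $O(m)$ messages. It then runs the epochs in Fig. 1.

Exploration packets carry their routes, and the edges to be recorded, in a header. Nodes keep their own sample sums and report them over the tree after Steps 1 and 3. One broadcast installs the next hops for Step 4. Each epoch thus takes $O(n)$ messages of $O(m)$ numbers each.

> **Epoch $k=1,2,\dots$, with $\lambda=4^k$.** Only data from this epoch are used.
>
> 1. *Survey.* Send $\sqrt\lambda$ packets along a fixed walk of at most $3m$ steps that covers all edges. Let $\hat\mu$ be the sample means. End the epoch if the shortest path $\hat p$ under $\hat\mu$ is not unique. Otherwise define detours, gaps $\hat g$, probe routes and prices from $\hat\mu$.
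> 2. *Plan.* Among integer schedules of total mass at most $\lambda^2$ with $\Psi(\gamma)\le\hat g(\gamma)^2/(8\lambda)$ for all detours, choose one of least estimated price. End the epoch if none exists, or if some detour has $\hat g(\gamma)<3L/\sqrt\lambda$.
> 3. *Test.* Send the scheduled probes, and send $\lambda^2$ packets along $\hat p$. Form sample means $\tilde\mu$ from the latter packets for edges of $\hat p$, and from the probes for edges of detours. The test passes if the resulting gaps satisfy $\tilde g(\gamma)\ge\hat g(\gamma)/2$ for all detours.
> 4. *Exploit.* If the test passes, send $\lceil e^\lambda\rceil$ packets along $\hat p$.

Fig. 1. The LMP algorithm.

### IV-B. Analysis of Regret and Message Complexity

**Theorem 1:** For every instance with margin $\Delta$ and every $T\ge2$, LMP satisfies

$$R(T)\le C\,\frac{m+nD}{\Delta}\log T+\mathrm{poly}(m,1/\Delta). \tag{5}$$

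For every $\omega,p^*$ as in Sec. II and every instance in $\mathcal C(\Delta)$, it also satisfies

$$R(T)\le C\Big(\frac{\Gamma\log(2D)}{\Delta}+\frac{mnD^2}{\varepsilon^2}\Big)\log T+\mathrm{poly}(m,1/\Delta). \tag{6}$$

The expected number of messages is $O(m+n\log(m/\Delta+\log T))$.

*Proof:* By Lemmas 3 and 4, both regret bounds follow from

$$R(T)\le C(\Lambda+1)\log T+\mathrm{poly}(m,1/\Delta),\qquad\Lambda=\Lambda(\mu). \tag{7}$$

*Exploitation.* Condition on a survey and plan with $\hat p\ne p^*$. Split $p^*$ at its visits to $\hat p$. Each piece is an edge or a detour of $\hat p$, and the segments of $\hat p$ spanned by the pieces cover $\hat p$. Since $\mu(p^*)<\mu(\hat p)$, some detour $\gamma$ has negative true gap.

If the test passes, then $\mu(\gamma)$ is overestimated, or $\mu(\hat p[\gamma])$ is underestimated, by at least $\hat g(\gamma)/4$. The estimate $\tilde\mu(\gamma)$ is a sum of independent terms, one per probe packet. The term for probe $\beta$ has range at most $\sum_{e\in\gamma\cap\beta}1/x_e$, and the squares of these ranges sum to $\Psi(\gamma)$. Hoeffding's inequality bounds the two error probabilities by

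$$\exp\Big(-\frac{\hat g(\gamma)^2}{8\Psi(\gamma)}\Big)\le e^{-\lambda},\qquad\exp\Big(-\frac{\lambda^2\hat g(\gamma)^2}{8L^2}\Big)\le e^{-\lambda}.$$

Step 4 therefore has expected regret at most $4L$. Steps 1–3 always have regret at most $Cm\lambda^2$.

*Exploration.* We now take $\lambda\ge\lambda_0$, where $\lambda_0$ is a sufficiently large polynomial in $m$ and $1/\Delta$. Call a set of sample means *accurate* if each is within $\Delta/(16n)$ of its expectation.

Suppose the survey is accurate. The excess of any route with at most $3n$ steps is then estimated within $\Delta/4$. Hence $\hat p=p^*$, and all such estimated excesses, including the gaps, lie between $3/4$ and $5/4$ times their true values.

Take a feasible schedule $\eta$ for $\mu$ with price at most $\Lambda+1$. Discard probes of price zero, which record only edges of $p^*$. By Carathéodory's theorem for cones, we may assume that $\eta$ uses at most $M=m^2+1$ probes, without changing its price or any $x_{ef}$. Its total mass is at most $(\Lambda+1)/\Delta$, which is polynomial by Lemma 3.

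Put $a=32\lambda$ and $\eta'=\lceil a\eta\rceil$. Then $x'_e\ge ax_e$ and $x'_{ef}\le ax_{ef}+M$. Since $\sum_{e\in\gamma}1/x_e\le\Psi_\eta(\gamma)\le L^2$, we obtain

$$\Psi_{\eta'}(\gamma)\le\frac{\Psi_\eta(\gamma)}a+\frac{M\Psi_\eta(\gamma)^2}{a^2}\le\frac{2g(\gamma)^2}a\le\frac{\hat g(\gamma)^2}{8\lambda}.$$

Moreover, $\eta'$ has mass at most $\lambda^2$, and $\hat g\ge3\Delta/4\ge3L/\sqrt\lambda$. So Step 2 does not end the epoch.

The estimated price of $\eta'$ is at most $5/4$ times its true price. The regret of the chosen schedule is at most $4/3$ times its estimated price. The probes therefore incur regret at most

$$\tfrac53\big(32\lambda(\Lambda+1)+3nM\big).$$

If the test means are also accurate, then $\tilde g\ge3g/4\ge\hat g/2$, and the test passes.

Every edge on a detour is recorded at least $8\lambda/L^2\ge\sqrt\lambda$ times. The probability that the survey or the test is inaccurate is thus at most

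$$4m\exp\big(-2\sqrt\lambda\,\Delta^2/(16n)^2\big)\le\lambda^{-3}.$$

Adding the survey cost $3m\sqrt\lambda$, an epoch with $\lambda\ge\lambda_0$ has expected regret at most $C\lambda(\Lambda+1)$. It reaches Step 4 with probability at least $1-\lambda^{-3}$.

*Summation.* The epochs with $\lambda\le4\max\{\lambda_0,\log T\}$ contribute at most the right side of (7). A later epoch starts by packet $T$ only if its predecessor omitted Step 4. This event has probability at most $(\lambda/4)^{-3}$ and is independent of the later epoch's outcome. Such epochs contribute at most $\sum_\lambda(\lambda/4)^{-3}Cm\lambda^2=O(m)$, which proves (7).

The same argument bounds the expected number of epochs by $O(\log(\lambda_0+\log T))$, which gives the message bound. ■

### IV-C. Lower Bounds on Regret

The following bounds hold even for policies that know $G$ and share all observations at no cost. Put $\sigma=\frac12\min_e\min\{\omega_e-\delta,\,1-\omega_e\}$.

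**Theorem 2:** Let $G,\omega,p^*$ be as in Sec. II, and let $0<\Delta\le\min\{\delta,\sigma/10,\varepsilon/6\}$. There is an instance in $\mathcal C(\Delta)$ with $\|\mu-\omega\|_\infty\le2\Delta$ on which every consistent policy satisfies

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{c\,\sigma^2\,\Gamma}{\Delta\log(2D)}.$$

*Proof:* We make the weights fluctuate together along the middle of each path in (1). A learner could sample many of these paths with one packet by switching between them, so we charge for switching. Maximality in (1) will ensure that every path remains competitive despite the charges.

*Step 1: Blocks and ramps.* Fix a maximizing partition in (1). For each of its paths $P$ with $|P|\ge10$, delete $\lceil|P|/4\rceil$ nodes from each end and call the remainder its *core*. The core has at least $|P|/4$ edges.

Partition $H$ into *blocks*. Each core is one block, and every other edge is a block by itself. Let $|b|$ be the number of edges in block $b$. Paths with fewer than ten nodes contribute at most $9|X|\le9|H|$ to (1), and $|H|\le\sum_b|b|^2$. Hence

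$$\Gamma\le26\sum_b|b|^2. \tag{8}$$

A *ramp* is an edge of $H$ that has an end in the core of some $P$ but is not an edge of $P$. No edge of a partition path is a ramp. A *run* is a directed path of $H$ whose interior lies in $X$. Put $J=\max\{1,\log_{4/3}L\}$, except that $J=1$ if there are no ramps.

*Step 2: Every run with at most one ramp extends to a tight detour with at most $3J$ ramps.* If the run ends in $X$, follow the partition path $P$ containing its last node to the end of $P$. Take any outgoing edge of $H$, and repeat until $p^*$ is reached.

Suppose an edge taken from the end of $P$ enters the $j$th node of another partition path $P'$. Appending the suffix of $P'$ that begins there to $P$ would change the sum in (1) by

$$2(|P'|-j+1)\big(|P|-(j-1)\big).$$

By maximality, $|P|\le j-1<|P'|$. If the edge is a ramp, it enters the core of $P'$. Then $j\le3|P'|/4$, so $|P'|\ge\frac43|P|$.

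Partition paths have at most $L$ nodes, so the extension uses at most $J$ ramps. The symmetric argument extends the run backward with at most $J$ ramps. The total is at most $2J+1\le3J$.

*Step 3: The instance.* Edges outside $H$ have the constant weight $\omega_e$. For $e\in H$, put

$$\mu_e=\omega_e+\Delta\,\mathbf 1\{\mathrm{tail}\,e\in p^*\}+\frac\Delta J\,\mathbf 1\{e\text{ is a ramp}\}.$$

For $e$ in block $b$, let $W_e(t)=\mu_e+\sigma\xi_b(t)$, where the $\xi_b(t)$ are independent uniform signs. All weights lie in $[\delta,1]$.

A tight detour with $r$ ramps has gap $\Delta(1+r/J)$, and noncandidates have excess at least $\varepsilon$. The instance therefore belongs to $\mathcal C(\Delta)$.

Fix a consistent policy, and assume that $R^*=\liminf R(T)/\log T$ is finite. Let $N_b(T)$ be the expected number of the first $T$ packets that traverse an edge of $b$. Since $\Delta N_b(T)\le R(T)$, there is a sequence of horizons along which $R(T)/\log T\to R^*$ and each $N_b(T)/\log T$ converges to a finite limit $y_b$.

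*Step 4: Information constraints.* We claim that every $y_b$ is positive and that every run $\beta$ with at most one ramp satisfies

$$\sum_{b\subseteq\beta}\frac{|b|^2}{y_b}\le A,\qquad A=\frac{25\Delta^2}{\sigma^2}. \tag{9}$$

We may assume that $\beta$ contains a block. By Step 2, it lies in a tight detour with gap at most $4\Delta$. Choose numbers $\theta_b\ge0$, supported on blocks contained in $\beta$, with $\sigma\sum_b|b|\theta_b=5\Delta$. Then $\theta_b\le1/2$.

Form an alternative distribution by giving $\xi_b$ mean $-\theta_b$. The detour now has negative gap, while noncandidates remain worse than $p^*$.

An arbitrarily small perturbation of $\theta$, over all blocks, makes the new shortest path unique. Indeed, the cores and $p^*$ form a forest, whereas the symmetric difference of two candidates contains a cycle. Any two candidates therefore differ on a single-edge block.

A packet touching $b$ reveals $\xi_b$, which contributes relative entropy $-\frac12\log(1-\theta_b^2)\le\theta_b^2$. Let $\mathcal E$ be the event that more than half of the first $T$ packets use $p^*$. Write $\mathbb P'$ for probability under the alternative. The chain rule and data processing (see, e.g., [15]) give

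$$\sum_bN_b(T)\theta_b^2\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2.$$

By consistency, $\mathbb P(\mathcal E)\to1$ and $\mathbb P'(\mathcal E)=o(T^{\alpha-1})$ for every $\alpha>0$. Divide by $\log T$, pass to the limit, and then remove the perturbation. This yields $\sum_by_b\theta_b^2\ge1$.

Each block is itself a run with at most one ramp, so every $y_b$ is positive. Choosing $\theta_b$ proportional to $|b|/y_b$ on the blocks in $\beta$ proves (9).

*Step 5: What one packet can observe.* For a route $q$, let $\Phi(q)$ be the sum of $|b|^2/y_b$ over the blocks it touches. Suppose $q$ has

- $k$ steps of positive slack,
- $a$ forward steps along edges of $H$ with tail on $p^*$, and
- $r$ forward steps along ramps.

Then

$$\mu(q)-\mu(p^*)\ge k\varepsilon+a\Delta+\frac{r\Delta}J\ge\frac\Delta J(k+a+r). \tag{10}$$

Divide the forward steps of $q$ in $H$ into maximal runs. A zero-slack step into a node of $X$ lies on a candidate, so it is a forward step in $H$. Each maximal run therefore starts on $p^*$ or immediately follows a step of positive slack. There are at most $k+a$ maximal runs.

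Consider one with $r'$ ramps. Cutting it after each ramp gives at most $r'+1$ runs with at most one ramp each, and splits no block contained in it. By (9), the contained blocks contribute at most $(r'+1)A$.

A block that is touched but not contained is a core. That core must contain an end node of the run or an end of one of its ramps. There are at most $2r'+2$ such cores, each contributing at most $A$. The run therefore contributes at most $3(r'+1)A$ in total.

Each backward step in $H$ has positive slack and contributes at most $A$. Combining these bounds with (10),

$$\Phi(q)\le A\big(k+3(k+a)+3r\big)\le\frac{4AJ}\Delta\big(\mu(q)-\mu(p^*)\big).$$

Sum over packets, take expectations, divide by $\log T$, and pass to the chosen limit. The left side becomes $\sum_b|b|^2$. By (8),

$$R^*\ge\frac{\sigma^2\,\Gamma}{2600\,J\,\Delta}. \tag{11}$$

Since $J\le C\log(2D)$, the theorem follows. ■

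**Corollary 1:** Let $n,m,D$ be integers with $64\le n\le m\le n^2$ and $3\le D\le n/2$, and let $0<\Delta\le\min\{\delta,(1-\delta)/40\}$. There are a network with at most $n$ nodes, at most $m$ edges and hop distance $D$, and an instance with margin $\Delta$, on which every consistent policy satisfies

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge c\,\frac{m+nD}\Delta.$$

*Proof:* Take $\omega_e=(1+\delta)/2$ for all $e$, so that $\sigma=(1-\delta)/4$ and $\varepsilon\ge1/2$.

If $nD\ge m$, join $S$ to $F$ by $\lfloor n/D\rfloor$ internally disjoint paths of $D$ edges, as in [2]. Then $\Gamma\ge(\lfloor n/D\rfloor-1)(D-1)^2\ge cnD$.

Otherwise put $k=\lfloor\sqrt m/4\rfloor\ge2$. Starting at $S$, take four layers of sizes $1,k,k,1$ with consecutive layers fully connected, followed by a path of $D-3$ edges to $F$. Then $\Gamma\ge k^2+2k-3\ge m/64$.

Both networks satisfy the size limits, and neither has a ramp. Thus (11) applies with $J=1$. ■

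## V. CONCLUSION

For bounded positive weights with arbitrary dependence and a small margin $\Delta$, the regret of DBFL can be improved to order $(m+nD)\Delta^{-1}\log T$, and no further in the worst case. On each network, the packing number $\Gamma$ determines the worst-case coefficient near a tie as $\Delta\to0$. For $\sigma$ bounded away from zero, the upper and lower bounds differ by a factor $O(\log^2D)$. Closing this gap and attaining the bounds with polynomial computation are not addressed here.
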